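# The Largest Classes of Convex Data Admitting Strong Duality for Proper Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sach, Kim, and Lee showed that a properly efficient point of a convex multiobjective program need not give a properly efficient point of the dual. We determine the classes of convex data for which it always does. Consider classes of finite convex functions on $R^n$ that contain the affine functions and are stable under adding them. Among these there is a largest class for which strong duality, with proper efficiency on both sides, holds for all problems over polytopes satisfying the Slater condition. Membership is decided by a monotonicity property of the directional derivatives of each function separately. The class contains all separable convex functions and all convex quadratics, and it is closed under sums, maxima, and monotone composition. Within it, the Mond–Weir type dual of Goh and Yang works without any closedness assumption. Every convex function outside it gives rise to a problem for which no dual with the same objective values works. We prove corresponding characterizations for the constraint sets and for problems without compactness.

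**Key Words.** Multiobjective programs, properly efficient points, strong duality, error bounds, retractive sets.

## 1. Introduction

Let $C\subset R^n$ be nonempty, closed, and convex. Let $f_1,\dots,f_p$ and $g_1,\dots,g_m$ be convex functions from $R^n$ to $R$, where $m=0$ is allowed. This paper concerns the problem

$$
\text{(VP)}\quad \min\ f(x):=(f_1(x),\dots,f_p(x)),\qquad \text{s.t. } x\in S:=\{x\in C: g(x)\le 0\}.
$$

Inequalities between vectors are componentwise. The Slater condition means that some $x\in C$ satisfies $g_k(x)<0$ for every $k$.

A point $x^0\in S$ is efficient if $x\in S$ and $f(x)\le f(x^0)$ imply $f(x)=f(x^0)$. It is properly efficient (Ref. 1) if there is $M>0$ such that, whenever $x\in S$ and $f_i(x)<f_i(x^0)$, some index $j$ satisfies

$$
f_i(x^0)-f_i(x)\le M\,[f_j(x)-f_j(x^0)].
$$

For a maximization problem, these definitions are applied to the negative of the objective. We call a vector maximization problem (D) a *proper strong dual* of (VP) if, for each properly efficient point $x^0$ of (VP), problem (D) has a properly efficient point with objective value $f(x^0)$. No restriction is placed on the form of (D).

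Several duals of Wolfe and Mond–Weir type were claimed to have this property under a constraint qualification (Refs. 2–4). Sach, Kim, and Lee (Ref. 5) disproved these claims. As a remedy, they assumed that a certain cone generated by the set of all dual objective values is closed. Sufficient conditions for set-valued problems were given later in Ref. 6, while other treatments, such as Ref. 7, assert only that the dual solution is efficient. The closedness assumption is not expressed in terms of the data, and it fails in very simple problems where strong duality holds (Remark 2.1). This leaves two questions. For which data is the strong duality theorem true? Could a different dual do better?

We answer both questions for classes of convex data. The decisive property of a convex function $\varphi$ is that, for all $x$ and $\xi$,

$$
\varphi'(x+t\eta;\xi)\ge\varphi'(x;\xi)\quad\text{for all small } t>0 \text{ and all } \eta \text{ near } \xi. \tag{1}
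$$

For $\eta=\xi$, this inequality follows from convexity. We call $\varphi$ locally retractive if (1) holds, and we define an analogous property of sets. Our results are as follows.

(a) If $C$ is compact, all data are locally retractive, and the Slater condition holds, then the dual of Goh and Yang (Ref. 2) is a proper strong dual (Theorem 3.2). This covers, over polytopes, all separable convex programs, with no smoothness or strict convexity, as well as convex quadratic and geometric programs (Corollary 4.1).

(b) A single function or set that is not locally retractive, combined only with affine data, produces a problem having no proper strong dual at all. Hence, for a class of compact problems that contains the affine data and is stable under adding affine functions, some dual works if and only if the dual of Ref. 2 works, if and only if the data are locally retractive (Theorem 5.1).

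(c) Without compactness, the same equivalence holds once (1) is supplemented by a condition at infinity (Theorem 5.2).

(d) If one may add a locally retractive function to a function violating (1), then the dual of Ref. 2 fails already with two objectives, and every dual fails with three (Theorem 5.3).

The dual of Ref. 2 is formulated for the composite problems studied in Ref. 8. We treat the case of affine inner maps, in which the original theorem is already false by Ref. 5.

The positive results rest on an error bound of Hoffman type (Ref. 9). In the usual nonlinear error bounds, the right-hand side is fixed and the point varies. A constraint qualification or a Hölder exponent is then needed, even for convex quadratics (Ref. 10). Here the point is fixed and the right-hand side varies, and we obtain a linear bound with no constraint qualification. Related continuity results without a rate are in Refs. 11–12, and a link between primal proper efficiency and stability is in Ref. 13. Our definition for sets is modeled on the asymptotically linear, or retractive, sets of Auslender and of Bertsekas and Tseng (Refs. 14–15), which concern sequences tending to infinity. The device of moving a nearest point backward along a limit direction also comes from that theory.

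We use the following result of Geoffrion (Ref. 1) throughout. For standard facts of convex analysis, see Ref. 16.

**Theorem 1.1.** A point $x^0\in S$ is properly efficient for the convex problem (VP) if and only if it minimizes $\sum_i\tau_if_i$ on $S$ for some positive numbers $\tau_1,\dots,\tau_p$.

## 2. Counterexamples

For convex data, the dual problem of Ref. 2 reads

$$
\begin{aligned}
\text{(VD)}\quad \max\ & f(u),\\
\text{s.t. }\ & 0\in\sum_{i=1}^p\tau_i\,\partial f_i(u)+\sum_{k=1}^m\lambda_k\,\partial g_k(u)+N_C(u),\\
& \lambda_kg_k(u)\ge0,\quad \lambda_k\ge 0,\quad k=1,\dots,m,\\
& u\in C,\quad \tau_i>0,\quad i=1,\dots,p,
\end{aligned}
$$

where $N_C(u)$ is the normal cone to $C$ at $u$. We begin with an obstruction that does not depend on the choice of the dual.

**Lemma 2.1.** Let $x^0$ and $y^\nu$, $\nu=1,2,\dots$, be properly efficient points of (VP). Suppose that, for some $t_\nu>0$,

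$$
[f(y^\nu)-f(x^0)]/t_\nu\to d\in R^p_+\setminus\{0\}.
$$

Then (VP) has no proper strong dual.

**Proof.** Such a dual would attain all the values $f(y^\nu)$ and would have a properly efficient point with value $f(x^0)$. Choose $i$ with $d_i>0$. For some $M$ and all large $\nu$, we would have

$$
f_i(y^\nu)-f_i(x^0)\le M\max_j\,[f_j(x^0)-f_j(y^\nu)].
$$

Dividing by $t_\nu$ and passing to the limit gives $d_i\le0$, a contradiction. □

The counterexamples of Ref. 5 use unbounded sequences. The next two show that compactness is not a cure. In both, $C=[0,1]^2$ and $m=0$. The symbol $\|\cdot\|$ denotes the Euclidean norm.

**Counterexample 2.1.** Let

$$
f(x)=(\|x\|-x_2,\ -x_1,\ x_2).
$$

The sum of the objectives is nonnegative, so $x^0=0$ is properly efficient. At $y=(s,1)$, with $0<s<1$, the gradient of $f_1$ has the form $(\alpha,-\beta)$ with $\alpha,\beta>0$. Thus $y$ minimizes $f_1+\alpha f_2+\beta f_3$ and is properly efficient. Since $f(y)\to(0,0,1)$ as $s\to0$, no proper strong dual exists. The mechanism is the nonclosedness of the efficient set, a phenomenon known from Ref. 17.

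**Counterexample 2.2.** Let

$$
\varphi(x)=x_1^2(2-x_2+x_2^2)+2x_1^4+2x_2^4 .
$$

The diagonal entries of the Hessian are nonnegative, and its determinant is at least $4x_1^2(1+3x_2+141x_2^2)\ge0$. Hence $\varphi$ is convex. Put

$$
f(x)=(\varphi(x)+x_1,\ -x_1,\ x_2).
$$

Again $x^0=0$ minimizes the sum of the objectives on $C$. At $y=(s^5,s^4)$, with $s>0$ small,

$$
\partial f_1/\partial x_1>0,\qquad \partial f_1/\partial x_2=s^{10}(2s^4-1)+8s^{12}<0 .
$$

So $y$ is properly efficient, as before. Since $f(y)/s^4\to(0,0,1)$, this quartic problem has no proper strong dual.

**Remark 2.1.** Let $U$ be the set of $u$-components of the feasible points of (VD). The closedness assumption of Ref. 5 requires that $\operatorname{cone}(f(U)-f(x^0)-R^p_+)$ be closed. Take

$$
f(x)=((x-1)^2,(x+1)^2),\qquad C=[-2,2],\qquad m=0,\qquad x^0=0 .
$$

Then $U=(-1,1)$ and $f(u)-f(0)=(u^2-2u,u^2+2u)$. Every point $y$ of the cone with $y_2>0$ satisfies $3y_1+y_2<0$. Thus the limit point $(-1,3)$ is not in the cone, and the assumption fails. Nevertheless, (VD) is a proper strong dual by Corollary 4.1 below.

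## 3. Sufficient Conditions for Strong Duality

For a convex function $\varphi:R^n\to R$, we write $\varphi'(x;\xi)$ for the one-sided directional derivative and

$$
\varphi^\infty(\xi)=\lim_{t\to\infty}\varphi(t\xi)/t\in R\cup\{+\infty\}
$$

for the recession function. We put $a^+=\max\{a,0\}$, componentwise for vectors.

**Definition 3.1.** A convex function $\varphi:R^n\to R$ is *locally retractive* if, for all $x,\xi\in R^n$, there is $\varepsilon>0$ such that

$$
\varphi'(x+t\eta;\xi)\ge\varphi'(x;\xi)\quad\text{whenever } 0<t<\varepsilon,\ \|\eta-\xi\|<\varepsilon. \tag{2}
$$

It is *globally retractive* if, in addition, for every $\xi$ there is $\varepsilon>0$ such that

$$
\varphi'(t\eta;\xi)\ge\varphi^\infty(\xi)\quad\text{whenever } t>1/\varepsilon,\ \|\eta-\xi\|<\varepsilon. \tag{3}
$$

Condition (3) forces $\varphi^\infty$ to be finite. A convex function with finite recession function is Lipschitz on $R^n$, because $\varphi(x+z)-\varphi(x)\le\varphi^\infty(z)$. Recall also that every finite convex function is Lipschitz on bounded sets.

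**Definition 3.2.** A closed convex set $D$ is *globally retractive* if, whenever

$$
x\in D,\qquad y^\nu\in D,\qquad t_\nu>0,\qquad (y^\nu-x)/t_\nu\to\xi,
$$

there is, for each large $\nu$, a number $s_\nu>0$ with $y^\nu-s_\nu\xi\in D$. The set is *locally retractive* if this holds for all bounded sequences $(y^\nu)$.

To verify a conclusion for all large $\nu$, it suffices to verify it along some subsequence of any given subsequence. We therefore pass to subsequences freely.

**Lemma 3.1.** Let $t_\nu>0$, and suppose that

$$
(y^\nu-x)/t_\nu\to\xi,\qquad [\varphi(y^\nu)-\varphi(x)]/t_\nu\to c\in R .
$$

Assume that $\varphi$ is locally retractive and $(y^\nu)$ is bounded, or that $\varphi$ is globally retractive. Then, for each large $\nu$, there is $s_\nu>0$ such that

$$
\varphi(y^\nu-s\xi)\le\varphi(y^\nu)-sc,\qquad 0\le s\le s_\nu. \tag{4}
$$

**Proof.** If $\xi=0$, then $c=0$ by the Lipschitz property, and (4) is trivial. Let $\xi\ne0$. By convexity, it is enough to obtain the inequality in (4) for one positive $s$.

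Observe that (4) holds if $y^\nu$ lies in an open set on which $\varphi'(\cdot\,;\xi)\ge c$. Indeed, for small $s>0$,

$$
\varphi(y^\nu)\ge\varphi(y^\nu-s\xi)+s\varphi'(y^\nu-s\xi;\xi)\ge\varphi(y^\nu-s\xi)+sc .
$$

Let $\Omega$ be the open set of points $x+t\eta$ occurring in (2). We may assume that $t_\nu\to\bar t\in[0,\infty]$.

If $\bar t=0$, then $c=\varphi'(x;\xi)$ and $y^\nu\in\Omega$ for large $\nu$. The observation applies.

If $0<\bar t<\infty$, then $y^\nu\to y:=x+\bar t\xi$ and $c=[\varphi(y)-\varphi(x)]/\bar t$. Suppose first that $\varphi$ is not affine on $[x,y]$. Then

$$
\varphi(y-\bar t\xi/2)<\varphi(y)-\bar tc/2,
$$

and by continuity the same inequality holds at $y^\nu$ for large $\nu$. Suppose next that $\varphi$ is affine on $[x,y]$. Then $c=\varphi'(x;\xi)$. Since $\varphi'(\cdot\,;\xi)$ is nondecreasing in the direction $\xi$, it is at least $c$ on the open set $\Omega+R_+\xi$. This set contains $y$, so the observation applies.

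If $\bar t=\infty$, then $(y^\nu)$ is unbounded, so $\varphi$ is globally retractive and hence Lipschitz. It follows that $c=\varphi^\infty(\xi)$. Since $y^\nu/t_\nu\to\xi$, the observation applies to the open set occurring in (3). □

Given convex functions $\psi_1,\dots,\psi_r:R^n\to R$ and a vector $b\in R^r$, put

$$
X(b)=\{x\in C:\psi_i(x)\le b_i,\ i=1,\dots,r\}.
$$

**Theorem 3.1.** Let $C$ and $\psi_1,\dots,\psi_r$ be locally retractive. Let $x^0\in C$, and let $B\subset R^n$ be bounded. Then there is $\kappa>0$ such that

$$
\operatorname{dist}(x^0,X(b))\le\kappa\max_i\,[\psi_i(x^0)-b_i]^+ \tag{5}
$$

for every $b$ with $X(b)\cap B\ne\emptyset$. If $C$ and all $\psi_i$ are globally retractive, one may take $B=R^n$.

**Proof.** Suppose that (5) fails with $\kappa=\nu$ for some admissible $b^\nu$, $\nu=1,2,\dots$. Let $y^\nu$ be the point of $X(b^\nu)$ nearest to $x^0$. Then

$$
t_\nu:=\|y^\nu-x^0\|>\nu\delta_\nu,\qquad\text{where } \delta_\nu:=\max_i\,[\psi_i(x^0)-b^\nu_i]^+ .
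$$

If $B$ is bounded, so is $(y^\nu)$. In both cases, each $\psi_i$ is Lipschitz on a set containing $x^0$ and all the $y^\nu$. We may thus assume that

$$
(y^\nu-x^0)/t_\nu\to\xi,\qquad [\psi_i(y^\nu)-\psi_i(x^0)]/t_\nu\to c_i\in R ,
$$

where $\|\xi\|=1$.

Fix a large $\nu$. We claim that $y^\nu-s\xi\in X(b^\nu)$ for all small $s>0$. This point belongs to $C$ by Definition 3.2 and convexity. If $c_i\ge0$, then Lemma 3.1 gives

$$
\psi_i(y^\nu-s\xi)\le\psi_i(y^\nu)\le b_i^\nu .
$$

If $c_i<0$, then $\delta_\nu/t_\nu\to0$ gives

$$
\psi_i(y^\nu)<\psi_i(x^0)-\delta_\nu\le b^\nu_i ,
$$

so the $i$th inequality holds on a neighborhood of $y^\nu$. This proves the claim.

Since $\langle y^\nu-x^0,\xi\rangle>0$, the point $y^\nu-s\xi$ is nearer to $x^0$ than $y^\nu$ for small $s>0$. This contradicts the choice of $y^\nu$. □

**Theorem 3.2.** Let $x^0\in S$, and assume one of the following conditions:

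(i) $C$ and all $f_i,g_k$ are locally retractive, and each of the sets $\{x\in C:f_i(x)\le f_i(x^0)\}$ is bounded, as happens when $C$ is compact;

(ii) $C$ and all $f_i,g_k$ are globally retractive.

Then there is $M>0$ such that every feasible point $(u,\tau,\lambda)$ of (VD) satisfies

$$
\|f(u)-f(x^0)\|\le M\max_j\,[f_j(x^0)-f_j(u)]^+ . \tag{6}
$$

If, moreover, $x^0$ is properly efficient and the Slater condition holds, then $(x^0,\tau^0,\lambda^0)$ is a properly efficient point of (VD) for some $(\tau^0,\lambda^0)$.

**Proof.** Let $(u,\tau,\lambda)$ be feasible for (VD). Take $\psi=(f,g)$ and $b=(f(u),g(u)^+)$, so that $u\in X(b)$. We first show that

$$
f(x)=f(u)\quad\text{for all } x\in X(b). \tag{7}
$$

The inequalities $\lambda_kg_k(u)\ge0$ imply $\lambda_kg_k(u)^+=\lambda_kg_k(u)$. Hence $\langle\lambda,g(x)\rangle\le\langle\lambda,g(u)\rangle$ on $X(b)$. By the first constraint of (VD), $u$ minimizes $\langle\tau,f\rangle+\langle\lambda,g\rangle$ on $C$. Therefore $\langle\tau,f(x)\rangle\ge\langle\tau,f(u)\rangle$ on $X(b)$. Since $f(x)\le f(u)$ there and all $\tau_i$ are positive, (7) follows.

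In case (i), let $B$ be the union of the bounded sets in the hypothesis. If $u\notin B$, then $f_i(x^0)<f_i(u)$ for all $i$. This gives $x^0\in X(b)$ and contradicts (7). So $u\in B$. In case (ii), let $B=R^n$.

Let $x$ be the point of $X(b)$ nearest to $x^0$. Since $g(x^0)\le0\le g(u)^+$, Theorem 3.1 gives

$$
\|x-x^0\|\le\kappa\max_j\,[f_j(x^0)-f_j(u)]^+ ,
$$

with $\kappa$ independent of $(u,\tau,\lambda)$. In case (i), $x$ stays in a fixed bounded set, because $\|x-x^0\|\le\|u-x^0\|$. In case (ii), $f$ is Lipschitz on $R^n$. In either case, (7) and the Lipschitz property of $f$ yield (6).

Now let $x^0$ be properly efficient, and let the Slater condition hold. By Theorem 1.1 and the Kuhn–Tucker theorem, there is a feasible point $(x^0,\tau^0,\lambda^0)$ of (VD) with $\lambda_k^0g_k(x^0)=0$ for all $k$. Suppose that a feasible point of (VD) has $f_i(u)>f_i(x^0)$. Then the maximum in (6) is positive, and an index $j$ attaining it satisfies

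$$
f_i(u)-f_i(x^0)\le M\,[f_j(x^0)-f_j(u)] .
$$

Thus $(x^0,\tau^0,\lambda^0)$ is properly efficient for (VD). □

The error bound also excludes the phenomenon of Counterexample 2.1, with no constraint qualification.

**Corollary 3.1.** If $C$ is compact and $C,f_i,g_k$ are locally retractive, then the set of efficient points of (VP) is closed.

**Proof.** Let efficient points $u^\nu$ converge to $u$, and let $x^0\in S$ satisfy $f(x^0)\le f(u)$. Apply (5) with $\psi=(f,g)$ and $b=(f(u^\nu),0)$. We obtain points $x^\nu\in S$ with $f(x^\nu)\le f(u^\nu)$ and $x^\nu\to x^0$. Efficiency gives $f(x^\nu)=f(u^\nu)$, so $f(x^0)=f(u)$. □

## 4. Retractive Functions and Sets

We now show that retractivity can often be read off from the formulas defining the problem. The composition rule below is the one used in disciplined convex programming (Ref. 18).

**Proposition 4.1.**

(i) Every finite convex function of one variable is locally retractive. It is globally retractive if it is affine on $(-\infty,-T]$ and on $[T,\infty)$ for some $T$.

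(ii) Affine functions and the function $\max\{x_1,\dots,x_q\}$ are globally retractive.

(iii) A convex $C^2$ function whose Hessian has the same kernel at every point is locally retractive.

(iv) Let $h:R^q\to R$ and $\psi_1,\dots,\psi_q:R^n\to R$ be locally [resp. globally] retractive. Suppose that, for each $j$, either $\psi_j$ is affine or $h$ is nondecreasing in its $j$th argument. Then $\varphi=h(\psi_1,\dots,\psi_q)$ is locally [resp. globally] retractive.

**Proof.** Conditions (2) and (3) are trivial for $\xi=0$, so let $\xi\neq 0$.

(i) If $\eta$ is near $\xi$, it is a positive multiple of $\xi$, and (2) follows from convexity. The second assertion is immediate.

(ii) The affine case is clear. The derivative of the maximum function at $y$ in the direction $\xi$ is the largest $\xi_j$ among the indices maximizing $y_j$. Let $\eta$ be near $\xi$. For small $t$, an index maximizing $x_j+t\eta_j$ maximizes $x_j$, and it has the largest $\xi_j$ among the indices that do so. This gives (2). An index maximizing $\eta_j$ maximizes $\xi_j$, which gives (3).

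(iii) Let $H$ be the Hessian. If $H(x)\xi=0$, then $H\xi$ vanishes everywhere and $\varphi'(\cdot\,;\xi)$ is constant. Otherwise, as $t\downarrow0$ and $\eta\to\xi$,

$$
[\varphi'(x+t\eta;\xi)-\varphi'(x;\xi)]/t\to\langle H(x)\xi,\xi\rangle>0 .
$$

(iv) The function $\varphi$ is convex, and $\varphi'(y;\xi)=h'(\psi(y);\psi'(y;\xi))$. Put $d=\psi'(x;\xi)$ and $y=x+t\eta$. Then $\psi(y)=\psi(x)+t\delta$, where $\delta\to d$ as $t\downarrow0$ and $\eta\to\xi$. For small $t$ and $\eta$ near $\xi$, we have $\psi_j'(y;\xi)\ge d_j$, with equality when $\psi_j$ is affine. The function $h'(\psi(y);\cdot)$ is nondecreasing in the remaining arguments. Hence

$$
\varphi'(y;\xi)\ge h'(\psi(x)+t\delta;d)\ge h'(\psi(x);d)=\varphi'(x;\xi).
$$

In the global case, all these functions are Lipschitz. Put $d=\psi^\infty(\xi)$. Then $\psi(t\eta)=t\delta$, where $\delta\to d$ as $t\to\infty$ and $\eta\to\xi$. In the same way,

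$$
\varphi'(t\eta;\xi)\ge h'(t\delta;d)\ge h^\infty(d)=\varphi^\infty(\xi). \qquad □
$$

In particular, both classes are closed under nonnegative linear combinations, finite maxima, and affine substitutions.

**Proposition 4.2.**

(i) Finite intersections and affine preimages of locally [resp. globally] retractive sets are locally [resp. globally] retractive. So are the sublevel sets of locally [resp. globally] retractive functions. In particular, polyhedra are globally retractive.

(ii) Every closed convex subset of $R^2$ is locally retractive.

(iii) Every linear image of a compact locally retractive set is locally retractive.

(iv) Let $\psi:R^n\times R^q\to R$ be locally retractive, and let $Z\subset R^q$ be nonempty, compact, and locally retractive. Then $\varphi(x)=\min_{z\in Z}\psi(x,z)$ is locally retractive.

**Proof.** In (i)–(iii), let $x,y^\nu,t_\nu,\xi$ be as in Definition 3.2.

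(i) The assertions on intersections and preimages follow directly from the definition. For a sublevel set of $\varphi$, we may assume that $[\varphi(y^\nu)-\varphi(x)]/t_\nu\to c\in R$. If $c\ge0$, apply Lemma 3.1. If $c<0$, then $\varphi(y^\nu)<\varphi(x)$ for large $\nu$, so $y^\nu$ is an interior point of the sublevel set.

(ii) We may take $x=0$ and $\xi=(0,1)$. Then $t_\nu$ is bounded, $y_1^\nu/t_\nu\to0$, and $y^\nu_2/t_\nu\to1$. If $y^\nu_1=0$, move from $y^\nu$ toward $0$. Otherwise, we may assume that all $y_1^\nu$ are nonzero and have the same sign. For large $\nu$, the point $(y_1^\nu/y_1^1)\,y^1$ lies on the segment $[0,y^1]$, hence in the set. Its first coordinate is $y^\nu_1$, and its second coordinate is $o(t_\nu)$, hence smaller than $y_2^\nu$.

(iii) Let the image be $A(D)$, and write $x=Az$ with $z\in D$. Apply Theorem 3.1 at $z$ to the equations $Aw=y^\nu$, written as pairs of inequalities. We get $z^\nu\in D$ with $Az^\nu=y^\nu$ and $\|z^\nu-z\|=O(t_\nu)$. We may assume that $(z^\nu-z)/t_\nu\to\zeta$. Then $A\zeta=\xi$, and $z^\nu-s_\nu\zeta\in D$ for some $s_\nu>0$. Thus $y^\nu-s_\nu\xi\in A(D)$.

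(iv) The function $\varphi$ is finite and convex. If (2) fails, there are points $y^\nu=x+t_\nu\eta^\nu$, with $t_\nu\downarrow0$ and $\eta^\nu\to\xi$, such that $\varphi'(y^\nu;\xi)<c:=\varphi'(x;\xi)$. Choose $z\in Z$ with $\psi(x,z)=\varphi(x)$. Apply Theorem 3.1 at $(x,z)$ to the system

$$
(y,w)\in R^n\times Z,\qquad y=y^\nu,\qquad \psi(y,w)\le\varphi(y^\nu).
$$

It gives $z^\nu\in Z$ with $\psi(y^\nu,z^\nu)=\varphi(y^\nu)$ and $\|z^\nu-z\|=O(t_\nu)$. We may assume that $(z^\nu-z)/t_\nu\to\zeta$. For large $\nu$ and small $s>0$, we have $z^\nu-s\zeta\in Z$. By Lemma 3.1,

$$
\varphi(y^\nu-s\xi)\le\psi(y^\nu-s\xi,z^\nu-s\zeta)\le\varphi(y^\nu)-sc .
$$

Convexity now gives $\varphi'(y^\nu;\xi)\ge c$, a contradiction. □

**Corollary 4.1.** Let $C$ be a polytope, and let the Slater condition hold. Suppose that each $f_i$ and $g_k$ is built from affine functions by finitely many compositions of the kind in Proposition 4.1(iv). Suppose also that each outer function used is a finite convex function of one variable, a sum, a maximum, a convex quadratic, or $\log\sum_j\exp x_j$. Then (VD) is a proper strong dual of (VP).

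**Proof.** The Hessian of $\log\sum_j\exp x_j$ has kernel $R(1,\dots,1)$ at every point, and the Hessian of a quadratic is constant. Apply Propositions 4.1 and 4.2(i) and Theorem 3.2. □

In the positively homogeneous case, on the other hand, only polyhedral data are retractive.

**Proposition 4.3.** A closed convex cone, or a finite sublinear function, is locally retractive if and only if it is polyhedral.

**Proof.** Sufficiency follows from Propositions 4.1 and 4.2(i). Let $D$ be a locally retractive cone. Intersecting it with the orthogonal complement of its lineality space, we may assume that it is pointed.

If $D$ has infinitely many extreme rays, choose unit generators $y^\nu$ of extreme rays with $y^\nu\to\xi\in D$ and $y^\nu\ne\xi$. Definition 3.2, with $x=0$ and $t_\nu=1$, gives $y^\nu-s_\nu\xi\in D$. The decomposition $y^\nu=(y^\nu-s_\nu\xi)+s_\nu\xi$ contradicts extremality. Hence $D$ is polyhedral.

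If $\varphi$ is sublinear and locally retractive, its epigraph is a cone and is a sublevel set of the locally retractive function $\varphi(x)-r$. It is therefore polyhedral. □

## 5. Necessary and Sufficient Conditions for Strong Duality

For $x\in R^n$, write $x'=(x_1,\dots,x_{n-1})$ and

$$
\ell(x)=\big(x_1,\dots,x_{n-1},\ -(x_1+\dots+x_{n-1}),\ x_n\big)\in R^{n+1}.
$$

Every linear function whose coefficient of $x_n$ is positive is a combination of the components of $\ell$ with positive weights. We denote the coordinate vectors of $R^n$ by $e_1,\dots,e_n$.

**Lemma 5.1.** Let $\varphi:R^n\to R$ be convex and not locally [resp. not globally] retractive. Then there is a problem (VP) without a proper strong dual in which $m=0$, the set $C$ is a polytope [resp. a polyhedron], one objective is $\varphi$ plus an affine function, and all other objectives are affine.

**Proof.** Suppose first that (2) fails. After a rigid change of coordinates and a rescaling of the direction, it fails at $x=0$ for $\xi=e_n$. With $c=\varphi'(0;e_n)$, there are $t_\nu\downarrow0$ and points $y^\nu$ such that

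$$
y^\nu/t_\nu\to e_n,\qquad [\varphi(y^\nu)-\varphi(0)]/t_\nu\to c,\qquad \varphi'(y^\nu;e_n)<c . \tag{8}
$$

Let $C=[-1,1]^{n-1}\times[0,1]$, $\psi(x)=\varphi(x)-cx_n$, and $f=(\ell,\psi)$.

For large $\nu$, we have $y^\nu\in C$. Every $v\in\partial\psi(y^\nu)$ has $v_n<0$ by (8). Thus $\psi-\langle v,\cdot\rangle$ is a combination of all the objectives with positive weights. It is minimized at $y^\nu$, so $y^\nu$ is properly efficient.

Next, take $v^0\in\partial\psi(0)$. The function

$$
\psi(x)-\langle v^0,x\rangle+(|v^0_n|+1)x_n
$$

is also such a combination, and it is minimized on $C$ at $0$. So $0$ is properly efficient. By (8),

$$
[f(y^\nu)-f(0)]/t_\nu\to(0,\dots,0,1,0),
$$

and Lemma 2.1 applies.

Suppose now that (3) fails and that $\varphi^\infty$ is finite. Then $\varphi$ is Lipschitz. In suitable coordinates, (8) holds with $t_\nu\to\infty$ and $c=\varphi^\infty(e_n)$. The same argument applies with $C=\{x:x_n\ge0\}$.

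Finally, suppose that $\varphi^\infty(\xi)=+\infty$ for a unit vector $\xi$. Take $C=R_+\xi$ and $f(x)=(-\langle\xi,x\rangle,\varphi(x))$. There is $\nu_0$ such that $\alpha_\nu:=\varphi'(\nu\xi;\xi)>0$ for $\nu\ge\nu_0$. For these $\nu$, the point $\nu\xi$ minimizes $\alpha_\nu f_1+f_2$ on $C$. Lemma 2.1 applies with

$$
x^0=\nu_0\xi,\qquad y^\nu=\nu\xi,\qquad t_\nu=\varphi(\nu\xi)-\varphi(\nu_0\xi),\qquad d=(0,1). \qquad □
$$

The last case is the mechanism behind the first counterexample of Ref. 5.

**Lemma 5.2.** Let $C$ be closed, convex, and not globally retractive. Then there is a problem (VP) over $C$, with affine objectives and one affine constraint, that satisfies the Slater condition and has no proper strong dual.

**Proof.** In suitable coordinates, $0\in C$ and there are $y^\nu\in C$ and $t_\nu>0$ such that

$$
y^\nu/t_\nu\to e_n,\qquad y_n^\nu>0,\qquad y^\nu-se_n\notin C\ \text{ for all } s>0 . \tag{9}
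$$

Take $f=\ell$ and $g_1(x)=-x_n$. The Slater condition holds at $y^1$. The origin minimizes $x_n$ on $S$, so it is properly efficient.

We show that each $y=y^\nu$ is a limit of properly efficient points. For $k=1,2,\dots$, the function $x_n+k\|x'-y'\|^2$ has bounded sublevel sets on the closed set $S$. Let $z^k$ be a minimizer. Then

$$
z_n^k\ge0,\qquad z_n^k+k\|(z^k)'-y'\|^2\le y_n .
$$

So $(z^k)$ is bounded, and each cluster point is a point of $C$ of the form $y-se_n$ with $s\ge0$. By (9), $z^k\to y$. By the first-order optimality condition, $z^k$ minimizes the linear function $x_n+2k\langle (z^k)'-y',x'\rangle$ on $S$. Hence $z^k$ is properly efficient.

We can therefore choose properly efficient points $w^\nu$ with $\|w^\nu-y^\nu\|\le t_\nu/\nu$. Then $[f(w^\nu)-f(0)]/t_\nu\to(0,\dots,0,1)$, and Lemma 2.1 applies. □

We can now state the main results. Let $\mathcal F$ be a family of convex functions from $R^n$ to $R$ that contains the affine functions and is stable under addition of affine functions. Let $\mathcal C$ be a family of nonempty closed convex subsets of $R^n$. Denote by $\mathcal P(\mathcal F,\mathcal C)$ the class of all problems (VP), with arbitrary $p$ and $m$, that satisfy the Slater condition and have $f_i,g_k\in\mathcal F$ and $C\in\mathcal C$.

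**Theorem 5.1.** Suppose that $\mathcal C$ consists of compact sets and contains all nonempty polytopes. Then the following statements are equivalent.

(a) Every problem in $\mathcal P(\mathcal F,\mathcal C)$ has some proper strong dual.

(b) For every problem in $\mathcal P(\mathcal F,\mathcal C)$, problem (VD) is a proper strong dual.

(c) All members of $\mathcal F$ and $\mathcal C$ are locally retractive.

(d) For all $\psi_1,\dots,\psi_r\in\mathcal F$, $C\in\mathcal C$, and $x^0\in C$, there is $\kappa$ such that (5) holds whenever $X(b)\ne\emptyset$.

**Proof.** Theorem 3.1, with $B=C$, shows that (c) implies (d). For compact $C$, the proof of Theorem 3.2 uses retractivity only through (5). Hence (d) implies (b). Clearly, (b) implies (a). Finally, (a) implies (c) by Lemmas 5.1 and 5.2. □

**Theorem 5.2.** Suppose that $\mathcal C$ contains all nonempty polyhedra. Then each of the statements (a) and (b) of Theorem 5.1 holds if and only if all members of $\mathcal F$ and $\mathcal C$ are globally retractive.

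**Proof.** Global retractivity implies (b) by Theorem 3.2, and (b) implies (a). By Lemmas 5.1 and 5.2, (a) implies global retractivity. □

The problems in Lemma 5.1 have up to $n+2$ objectives. The last result shows that the class of locally retractive functions remains maximal, among classes closed under addition, when the number of objectives is restricted.

**Theorem 5.3.** Let $\varphi:R^n\to R$ be convex and not locally retractive. Then there are a locally retractive function $\chi$, affine functions $a_1,a_2$, and a polytope $C$ with the following properties.

(i) The problem of minimizing $(\varphi+\chi,a_1,a_2)$ on $C$ has no proper strong dual.

(ii) The problem of minimizing $(a_1,a_2)$ on $C$ subject to $\varphi+\chi\le0$ satisfies the Slater condition, but (VD) is not a proper strong dual of it.

**Proof.** Choose coordinates and points $y^\nu\to0$ as in (8). An affine function can be absorbed into $\chi$, so we may assume that $\varphi(0)=0$ and $c=0$.

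By convexity, $\varphi'(te_n;e_n)\ge0$ for $t>0$. Hence $(y^\nu)'\ne0$ for large $\nu$, and in particular $n\ge2$. After passing to a subsequence and making an orthogonal change of $x'$, we have

$$
\sigma_\nu:=y_1^\nu>0,\qquad 0\le\rho_{j,\nu}:=y_j^\nu/\sigma_\nu\to0,\qquad 2\le j\le n-1 .
$$

For each $j$, we may assume that the numbers $\rho_{j,\nu}$ are all zero or all positive. Thinning the sequence further, we obtain

$$
\sigma_{\nu+1}\le\sigma_\nu/2,\qquad \rho_{j,\nu+1}\le\rho_{j,\nu}/2 .
$$

The slope of the segment from $(\sigma_{\nu+1},y_j^{\nu+1})$ to $(\sigma_\nu,y_j^\nu)$ then lies in $[\rho_{j,\nu},2\rho_{j,\nu}]$. These slopes are therefore nonnegative and nonincreasing in $\nu$. Piecewise linear interpolation gives a nondecreasing convex function $\theta_j:R\to R$ that vanishes on $(-\infty,0]$ and satisfies $\theta_j(\sigma_\nu)=y_j^\nu$.

Let $L$ exceed a Lipschitz constant of $\varphi$ on the ball of radius $2$ about $0$. Put

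$$
\chi(x)=Lx_1+L\sum_{j=2}^{n-1}\max\{x_j,\ 2\theta_j(x_1)-x_j\},\qquad \psi=\varphi+\chi .
$$

The function $\chi$ is locally retractive by Proposition 4.1. Let

$$
a_1(x)=-x_1,\qquad a_2(x)=x_n,\qquad C=[-1,1]^{n-1}\times[0,1].
$$

We need two facts about $\psi$. Since $\varphi'(0;e_n)=0$, there is $v^0\in\partial\varphi(0)$ with $v^0_n=0$. The $j$th maximum in $\chi$ is at least $|x_j|$, and $\|v^0\|<L$. Thus, with $\gamma=L+v_1^0>0$,

$$
\psi(0)=0,\qquad \psi(x)\ge\gamma x_1\quad\text{for all } x. \tag{10}
$$

At $y^\nu$, both entries of the $j$th maximum are equal. For every $w_j\in[-1,1]$, this maximum therefore has a subgradient of the form $\mu_je_1+w_je_j$ with $\mu_j\ge0$. For large $\nu$, take $v\in\partial\varphi(y^\nu)$. Then $\|v\|<L$, and $v_n<0$ by (8). Choosing $w_j=-v_j/L$, we obtain

$$
\alpha_\nu e_1-\beta_\nu e_n\in\partial\psi(y^\nu)\quad\text{for some } \alpha_\nu,\beta_\nu>0. \tag{11}
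$$

To prove (i), let $f=(\psi,a_1,a_2)$. By (10), the origin minimizes $\psi+\gamma a_1+a_2$ on $C$. By (11), $y^\nu$ minimizes $\psi+\alpha_\nu a_1+\beta_\nu a_2$. So all these points are properly efficient. We have $\varphi(y^\nu)=o(t_\nu)$, $\chi(y^\nu)=O(\sigma_\nu)$, and $\sigma_\nu=o(t_\nu)$. Hence $[f(y^\nu)-f(0)]/t_\nu\to(0,0,1)$, and Lemma 2.1 applies.

To prove (ii), note that $\psi(-e_1)=\varphi(-e_1)-L<0$, so the Slater condition holds. By (10), every feasible point has $x_1\le0$. Thus the origin minimizes both objectives and is properly efficient.

By (11) and the inequality $\psi(y^\nu)\ge\gamma\sigma_\nu>0$, the point $(y^\nu,(\alpha_\nu,\beta_\nu),1)$ is feasible for (VD). Its value is $(-\sigma_\nu,y_n^\nu)$, and $y_n^\nu/\sigma_\nu\to+\infty$. Hence no feasible point of (VD) with value $(0,0)$ is properly efficient. □

**Remark 5.1.** The number three in Theorem 5.3(i) cannot be lowered. Let $p=2$, and let $S$ be nonempty and compact. Intersect $f(S)+R^2_+$ with a square containing $f(S)$. The resulting set $D$ is locally retractive by Proposition 4.2(ii). By Theorems 1.1 and 3.2, the dual (VD) of the problem of minimizing the identity map on $D$ is a proper strong dual of (VP).

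**Remark 5.2.** In Theorem 5.2, problem (VD) cannot be replaced by the Wolfe dual, nor by the Mond–Weir dual with the single constraint $\sum_k\lambda_kg_k(u)\ge0$. Counterexamples 2.2 and 2.3 of Ref. 5 show that these duals fail for affine data. The separate inequalities $\lambda_kg_k(u)\ge0$ are used in the proof of (7).
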